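# Correcting Independence via Tilting the Marginal Histograms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We introduce an algorithm that turns samples of an almost independent pair into samples of an independent pair, reading only $1+o(1)$ samples per output. The standard method reads two, and Canonne, Gouleakis and Rubinfeld asked whether fewer suffice, even on average. We show that the answer depends on the number $m$ of outputs. Suppose that the source on $[n]\times[n]$ is $\varepsilon$-close to a product distribution, and that the correction may move it by $O(\varepsilon)$. As $\varepsilon\to0$, the optimal number of samples per output tends to $2$ when $1/\varepsilon\ll m\ll n$, and to $1$ when $n\,\mathrm{polylog}\,n\ll m\ll n/\varepsilon^2$. Our algorithm runs in polynomial time. It cancels the dependence between the two marginal histograms without learning that dependence accurately.

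## 1 Introduction

Many procedures in machine learning need data in which two attributes are independent. Pre-processing for statistical parity requires this of a label and a sensitive attribute (Kamiran and Calders, 2012). Independence testers compare a source with the product of its marginals (Batu et al., 2001). Canonne et al. (2018) formalized the task of enforcing such structure through *sampling correctors*. A corrector reads samples from a distribution that almost has a property, and emits samples from a nearby distribution that has it.

Independence is their introductory example, and two correctors are known for it: ① splice two samples $(x,y),(x',y')$ into $(x,y')$; or ② learn both marginals and sample from their product. The first discards half of the data. The second needs order $n/\varepsilon^2$ samples before it emits anything. Of the first, Canonne et al. (2018, Section 1.1) write: "Whether this sample complexity can be reduced further to $q<2$, even on average, is an open question." The problem, with its amortized and approximate variants, is also posed by Canonne (2016). To our knowledge, neither a better corrector nor a matching lower bound was known.

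**Our Contributions.** We settle the question, and locate the batch size at which its answer changes up to logarithmic factors (Theorem 2.2).

- We propose the *Tilted Shuffle Corrector* (TSC). It reads $1+o(1)$ samples per output once $m\ge n\,\mathrm{polylog}\,n$, however small $\varepsilon$ is (Theorem 3.5).
- For $1/\varepsilon\ll m\ll n$, we prove that $2-O(\varepsilon)-o(1)$ samples per output are necessary (Theorem 4.1). In this range we also find the cost of merely shrinking the distance to independence by a given factor (Proposition 4.2).
- We prove that one sample per output remains necessary until learning becomes possible (Theorem 4.3).

**Related Work.** The accuracy of splicing is due to Sahai and Vadhan (1998); see also Batu et al. (2001). Sample amplification (Axelrod et al., 2020) also produces samples below the learning threshold, but its target is the source itself.

Several of our tools have precedents. Signed compound Poisson measures are classical in approximation theory (Presman, 1983; Barbour and Xia, 1999). Lou et al. (2024) implement nearly positive signed kernels by rejection sampling. Our Gaussian decoupling is the Hubbard–Stratonovich identity (Hubbard, 1959). Our pruning step adapts the selection of small-norm submatrices by Grothendieck–Pietsch factorization (Tropp, 2009; Le et al., 2017). The first lower bound uses a fingerprint statistic of the kind studied by Valiant (2011).

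## 2 Setting and Motivation

Let $d$ denote total variation distance, and let $\mathrm{Prod}$ be the set of product distributions on $[n]\times[n]$. A distribution $D$ has marginals $D_X,D_Y$, and we write $D^\times=D_X\otimes D_Y$. By the triangle inequality,
$$d(D,\mathrm{Prod})\le\varepsilon\ \Longrightarrow\ d(D,D^\times)\le3\varepsilon. \tag{1}$$
The norm $\|\cdot\|$ is the operator norm for matrices and the $\ell_1$ norm for signed measures. We write $a\ll b$ for $a/b\to0$. The Appendix contains the proofs.

**Definition 2.1.** Consider a randomized algorithm that reads i.i.d. samples from $D$, stops after a possibly random number $N$ of them, and outputs $m$ pairs. It is an $(\varepsilon,\varepsilon_1,\varepsilon_2,\delta)$-**improver** if the following holds whenever $d(D,\mathrm{Prod})\le\varepsilon$. The law of the output is within distance $\delta$ of a mixture of distributions $Q^{\otimes m}$, each satisfying
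$$d(Q,D)\le\varepsilon_1,\qquad d(Q,\mathrm{Prod})\le\varepsilon_2 .$$
It is a **corrector** if $\varepsilon_2=0$. Its **rate** is the worst-case value of $N/m$.

This formalizes the batch model of Canonne et al. (2018). Under a suitable coupling, with probability at least $1-\delta$ the output equals an *ideal output*, which consists of $m$ i.i.d. draws from one valid $Q$. The distribution $Q$ may be random, as it is for the corrector that learns.

**Theorem 2.2.** *Fix $A\ge8$ and $\delta\in(0,1)$. Let $n\to\infty$, $\varepsilon\to0$ and $\varepsilon_1=A\varepsilon$. The optimal rate of a corrector converges to the value in Table 1.*

*Table 1: The optimal rate for correcting independence.*

| Batch size | Rate | Upper bound | Lower bound |
|---|---|---|---|
| $1/\varepsilon\ll m\ll n$ | 2 | splicing | Theorem 4.1 |
| $n\log^{22}n\ll m\ll n/\varepsilon^2$ | 1 | Theorem 3.5 | Theorem 4.3 |
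| $m\gg n/\varepsilon^2$ | 0 | learning | trivial |

### 2.1 Why Not Shuffle?

A natural attempt at rate one is to read $m$ samples and randomly permute their second coordinates. This leaves only the two marginal histograms, but those histograms are still dependent.

For example, let $D$ be uniform on $[n]^2$ with probability $1-\varepsilon$ and uniform on the diagonal otherwise. The expected squared distance between the histograms is $1-\varepsilon$ times its value under $D^\times$, for every $m$. In general their cross-covariance has order $n^2$ unknown entries, and we must remove it using about $n$ samples.

## 3 Tilted Shuffle Corrector

TSC repairs the histograms before shuffling. It has two components: ① a reserve of binomial noise, whose law is known; and ② a small multiplicative tilt of that noise, which cancels the dependence.

Throughout this section, $K$ is an integer with $K\ge C\log m$ for a sufficiently large absolute constant $C$. We set
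$$R=m/K,\qquad h=K^{-3},$$
and round sample sizes up. A quantity is *negligible* if it is at most $m^{O(1)}e^{-\Omega(K)}$, with absolute implied constants.

We first treat a source $P$ on $\mathcal X\times\mathcal Y$ with no rare symbols and no strong correlations. Let $V=\mathcal X\sqcup\mathcal Y$, and let $\pi_i$ be the marginal probability of $i\in V$. The *maximal correlation* is
$$\rho(P)=\Big\|\Big(\frac{P(x,y)-\pi_x\pi_y}{\sqrt{\pi_x\pi_y}}\Big)_{x,y}\Big\| .$$
It equals the second singular value of $(P(x,y)/\sqrt{\pi_x\pi_y})_{x,y}$, and also the largest correlation between a function of $X$ and a function of $Y$ (Witsenhausen, 1975). In particular, merging symbols does not increase it.

### 3.1 The Correction Factor

Finite signed measures on $\mathbb N^V$ form a commutative Banach algebra under convolution, which we write as multiplication. Let $u_i=\delta_{e_i}-\delta_0$. For $\lambda\ge0$, the element $e^{\lambda u_i}$ is the law $\mathrm{Poi}(\lambda)$ in coordinate $i$. The two histograms of $\mathrm{Poi}(m)$ samples from $P$ have joint law
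$$\mathrm{Hist}(P)=\exp\Big(m\sum_{x,y}P(x,y)(u_x+u_y+u_xu_y)\Big).$$
Since $P$ and $P^\times$ have the same marginals,
$$\mathrm{Hist}(P^\times)=\mathrm{Hist}(P)\cdot\mathcal E,\qquad \mathcal E=\exp\Big(m\sum_{x,y}(P^\times-P)(x,y)\,u_xu_y\Big). \tag{2}$$

We would therefore like to add noise with "law" $\mathcal E$. This measure is both unknown and signed. We will replace it by an unbiased estimate, and absorb the negative part of that estimate into the binomial reserve.

### 3.2 Sampling the Tilted Noise

**For a single symbol** $i$, fix an integer $\ell_i\in[K,m]$. Let $b_i$ be the law $\mathrm{Bin}(\ell_i,1/2)$ in coordinate $i$, and let $\theta_i=\sqrt{K/\ell_i}$. For $0\le a\le\ell_i$, define
$$s_i(a)=\frac{2a-\ell_i-1}{\theta_i(\ell_i+1-a)}\,\mathbf 1\Big\{|2a-\ell_i-1|\le\tfrac14\sqrt{K\ell_i}\Big\},\qquad \sigma_i(a)=s_i(a)b_i(a).$$
We use a formal variable $t_i$ to stand for $u_i/\theta_i$. Define a linear map from formal power series to signed measures by
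$$\mathcal L_i\Big(\sum_{j\ge0}f_jt_i^j\Big)=\sum_{j=0}^Kf_j\,\sigma_i^j\,b_i^{K-j}.$$

**Lemma 3.1.** *We have $\|\sigma_i\|\le1$, and $\|\sigma_i-u_ib_i/\theta_i\|$ is negligible. Let $F=1+\sum_{j\ge1}f_jt_i^j$ and $|F|=1+\sum_{j\ge1}|f_j|$. Then $\mathcal L_iF$ has total mass one and norm at most $|F|$. If $|F|\le2$, it is a probability distribution that can be sampled efficiently.*

**For all symbols together**, let $\mathcal L$ be the linear map sending $\prod_it_i^{j_i}$ to $\prod_i\mathcal L_i(t_i^{j_i})$. It depends on only finitely many coefficients of its argument. We write $t^j$ for the vector $(t_i^j)_{i\in V}$.

**Lemma 3.2.** *Suppose that $|V|\le m$ and*
$$G=\exp\Big(\tfrac12\sum_{j\ge1}\langle t^j,H_jt^j\rangle\Big),$$
*where the $H_j$ are symmetric and $\|H_j\|\le h$ for $j\le K$. Given $H_1,\dots,H_K$, one can efficiently sample from a distribution at negligible norm distance from $\mathcal LG$.*

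Intuitively, each quadratic form can be replaced by a Gaussian vector. Given these vectors, the coordinates separate, and Lemma 3.1 applies to each of them.

### 3.3 Independence Guarantees

A *real edge* is a pair $e=(x,y)\sim P$, with weight $w_e=-K\theta_x\theta_y$. A *spliced edge* is a pair $e=(x,y)\sim P^\times$, obtained from two samples, with weight $w_e=+K\theta_x\theta_y$. Let $J_e=e_xe_y^\top+e_ye_x^\top$. A list of edges is *admissible* if
$$\Big\|\sum_ew_eJ_e\Big\|\le h/3\qquad\text{and}\qquad\max_{i}\sum_{e\ni i}w_e^2\le h/3 .$$

> **Algorithm 1: TSC$(P,m,K)$.** Each step uses fresh samples.
>
> 1. Compute empirical marginals $\hat\pi_i$ from $R$ samples. Set $\ell_i=\lfloor R\hat\pi_i/(2K)\rfloor$.
> 2. Read $\mathrm{Poi}(m)$ samples. Let $a_i$ count the occurrences of $i\in V$.
> 3. For each of the two sides separately, read $\mathrm{Poi}(2R)$ samples and let $c_i$ count the occurrences of each symbol $i$ of that side. Add $\mathrm{Bin}((c_i-K\ell_i)_+,1/2)$ to $a_i$.
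> 4. Draw a list of $\mathrm{Poi}(2R)$ edges, each real or spliced with equal probability. Set $G=\prod_{e=(x,y)}(1+w_et_xt_y)$.
> 5. Add to $a$ a vector drawn by Lemma 3.2 for $G$.
> 6. On each side, list every symbol $i$ exactly $a_i$ times. Shuffle the two lists independently and pair their first $m$ entries.
>
> Abort, with an arbitrary output, if some $\ell_i<K$, a prefix of the edge list is inadmissible, a final list is too short, or more than $m+9R$ samples are needed.

**Theorem 3.3.** *Suppose that $\min_i\pi_i\ge K^{14}/m$ and $\rho(P)\le K^{-7}$. Then the output of Algorithm 1 is at negligible distance from $(P^\times)^{\otimes m}$.*

Notably, the edge list can be far too sparse to estimate the entries of $P-P^\times$. The proof only uses that $\mathbb EG=\mathcal E$ and that the list is admissible.

### 3.4 Pruning a General Source

Now suppose only that $d(D,\mathrm{Prod})\le\varepsilon$. Rare or strongly correlated symbols may have total mass much larger than $\varepsilon$, so we cannot delete them. Instead, we splice only the samples that contain them.

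First attach an independent $\mathrm{Bernoulli}(1/K)$ flag to each coordinate, and continue to call the source $D$. It is still $\varepsilon$-close to a product. Given sets $S,T$ of unflagged symbols, let $D_{Y|S}$ be the law of $Y$ given $X\in S$, and define
$$D^\circ(x,y)=\begin{cases}D(x,y)&(x,y)\in S\times T,\\ D_X(x)\,D_{Y|S}(y)&\text{otherwise.}\end{cases} \tag{3}$$
Let $P$ be obtained from $D^\circ$ by merging $S^c$ into one symbol $*$ and $T^c$ into another.

**Lemma 3.4.** *Suppose that $\varepsilon\le K^{-9}$ and $m\ge nK^{22}$. From $O(R)$ samples one can efficiently find $S,T$ such that, except with negligible probability:*

1. *$D(S\times T)\ge1-O(1/K)$;*
2. *$P$ satisfies the assumptions of Theorem 3.3, and each $*$ has mass at least $1/K$;*
3. *$d((D^\circ)^\times,D)\le8\varepsilon$.*

Running TSC on $P$ and restoring the merged symbols gives our main upper bound.

**Theorem 3.5.** *There is an absolute constant $C'$ such that, for all $n\ge2$, $\varepsilon,\delta\in(0,1)$ and $m\ge C'n\log^{22}(n/\delta)$, there is an $(\varepsilon,8\varepsilon,0,\delta)$-corrector with rate*
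$$1+O\big((n/m)^{1/22}\big).$$
*It runs in expected polynomial time, counting real arithmetic and Gaussian draws as unit operations.*

## 4 Optimality

Below batch size $n$, splicing is essentially optimal. This remains true with adaptive stopping and a random corrected distribution.

**Theorem 4.1.** *Fix $A\ge1$ and $\delta\in[0,1)$. Suppose that $\varepsilon_2\le\varepsilon\le1/2$ and $1/\varepsilon\ll m\ll n$. Every $(\varepsilon,A\varepsilon,\varepsilon_2,\delta)$-improver has a valid input on which, with probability at least $1-\delta-o(1)$,*
$$\frac Nm\ge2-\frac{\varepsilon_2}{\varepsilon}-15A^2\varepsilon-o(1).$$

A corrector that serves arbitrarily many queries yields a batch corrector for every $m$. Hence, when $\varepsilon n\to\infty$, it must read on average at least $(1-\delta)(2-O(\varepsilon))-o(1)$ samples per query.

Both losses are unavoidable. A corrector may give up with probability $\delta$. It may also replace one coordinate by a constant with probability $\varepsilon$, saving a sample. The term $\varepsilon_2/\varepsilon$ is sharp as well.

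**Proposition 4.2.** *For $\varepsilon_2\le\varepsilon$ and every $m$, there is an $(\varepsilon,3\varepsilon,\varepsilon_2,0)$-improver with $\mathbb EN/m\le2-\varepsilon_2/\varepsilon+2\varepsilon$.*

Finally, the rate of TSC is optimal up to the learning threshold.

**Theorem 4.3.** *Fix $\delta\in[0,1)$ and $c\in(0,1/2)$. Suppose that $1\ll n\ll m\ll n/\varepsilon_1^2$. Every $(\varepsilon,\varepsilon_1,\varepsilon_2,\delta)$-improver has a product input on which $N>(1-2c)m$ with probability at least $1-\delta-o(1)$.*

## 5 Limitations and Conclusion

Correcting independence costs two samples per output for batches much smaller than the alphabet, and one sample per output for batches slightly larger than it. We close with three limitations.

Firstly, we do not determine the rate in the window between $n$ and $n\,\mathrm{polylog}\,n$. The exponent $22$ is not optimized, and the guarantee is not intended for practical sample sizes. It improves on learning when $\varepsilon$ is below an inverse polylogarithm of $n$.

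Secondly, TSC emits its batch at once and has a positive failure probability, whereas splicing is online and exact.

Lastly, we treat two coordinates only. The optimal rates for many coordinates and for conditional independence remain open.

## References

- B. Axelrod, S. Garg, V. Sharan and G. Valiant. Sample amplification: increasing dataset size even when learning is impossible. *ICML*, 2020.
- A. D. Barbour and A. Xia. Poisson perturbations. *ESAIM: Probability and Statistics*, 1999.
- T. Batu, E. Fischer, L. Fortnow, R. Kumar, R. Rubinfeld and P. White. Testing random variables for independence and identity. *FOCS*, 2001.
- C. L. Canonne. Correcting independence of distributions. *Open Problems in Sublinear Algorithms*, sublinear.info, 2016.
- C. L. Canonne, T. Gouleakis and R. Rubinfeld. Sampling correctors. *SIAM Journal on Computing*, 2018. arXiv:1504.06544.
- J. Hubbard. Calculation of partition functions. *Physical Review Letters*, 1959.
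- F. Kamiran and T. Calders. Data preprocessing techniques for classification without discrimination. *Knowledge and Information Systems*, 2012.
- C. M. Le, E. Levina and R. Vershynin. Concentration and regularization of random graphs. *Random Structures & Algorithms*, 2017.
- M. Lou, G. Bresler and A. Pananjady. Computationally efficient reductions between some statistical models. Preprint, 2024.
- E. L. Presman. Approximation of binomial distributions by infinitely divisible ones. *Theory of Probability and its Applications*, 1983.
- A. Sahai and S. Vadhan. Manipulating statistical difference. *DIMACS Series in Discrete Mathematics and Theoretical Computer Science*, 1998.
- J. A. Tropp. Column subset selection, matrix factorization, and eigenvalue optimization. *SODA*, 2009.
- J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.
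- P. Valiant. Testing symmetric properties of distributions. *SIAM Journal on Computing*, 2011.
- H. S. Witsenhausen. On sequences of pairs of dependent random variables. *SIAM Journal on Applied Mathematics*, 1975.

# Appendix

**Table of contents.** A: Lemma 3.1. B: Lemma 3.2. C: Theorem 3.3. D: Lemma 3.4. E: Theorem 3.5. F: Theorem 4.1. G: Proposition 4.2. H: Theorem 4.3. Theorem 2.2 follows by combining the results listed in Table 1.

We use the matrix Bernstein inequality (Tropp, 2012). If $Z_k$ are independent, centered, symmetric $p\times p$ matrices with $\|Z_k\|\le L$ and $\|\sum_k\mathbb EZ_k^2\|\le v$, then
$$\Pr\Big[\Big\|\sum_kZ_k\Big\|\ge s\Big]\le2p\exp\Big(-\frac{s^2}{2v+2Ls/3}\Big). \tag{4}$$

## A Proof of Lemma 3.1

We drop the index $i$. For $0\le a\le\ell$,
$$(ub)(a)=b(a-1)-b(a)=b(a)\,\frac{2a-\ell-1}{\ell+1-a}.$$
Thus $\theta\sigma$ is the restriction of $ub$ to an integer window $[a_1,a_2]$ with $a_1+a_2=\ell+1$. On this window $\ell+1-a\ge\ell/4$, so $|s|\le1$ and $\|\sigma\|\le1$.

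The total mass of $\theta\sigma$ telescopes to $b(a_1-1)-b(a_2)$, which is zero by symmetry. Since $b$ is monotone on each tail, telescoping also gives
$$\|\sigma-ub/\theta\|=2b(a_2)/\theta .$$
This is negligible by Hoeffding's inequality, because $a_2-\ell/2=\Omega(\sqrt{K\ell})$.

Now weight the product law of $K$ independent variables $A_1,\dots,A_K\sim b$ by
$$q=1+\sum_{j=1}^Kf_j\,s(A_1)\cdots s(A_j).$$
The image of this weighted measure under $A_1+\dots+A_K$ is $\mathcal L_iF$. We have $\mathbb Eq=1$ and $|q-1|\le|F|-1$, which gives the claims on mass and norm. If $|F|\le2$, then $q\in[0,2]$. Accepting a proposal with probability $q/2$ then samples $\mathcal L_iF$ in two expected trials. ∎

## B Proof of Lemma 3.2

We begin with a construction that is used again in Appendix C. Let $1\le k\le K$, and let $g_j\sim\mathcal N(0,H_j+hI)$ be independent for $j\le k$. Define
$$F_i=\exp\Big(\sum_{j\le k}\big(g_{j,i}t_i^j-\tfrac h2t_i^{2j}\big)\Big),\qquad Z_i=\sum_{j\le k}g_{j,i}^2,\qquad M_i=e^{K^2Z_i}.$$
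The Gaussian moment generating function gives, coefficient by coefficient,
$$\mathbb E\prod_iF_i=\exp\Big(\tfrac12\sum_{j\le k}\langle t^j,H_jt^j\rangle\Big). \tag{5}$$

Each covariance matrix is at most $2hI$. Hence, for every $I\subseteq V$,
$$\mathbb E\prod_{i\in I}M_i\le(1-4hK^2)^{-K|I|/2}=(1-4/K)^{-K|I|/2}\le e^{3|I|}.$$
Expanding the product, for every $\xi\ge0$,
$$\mathbb E\prod_i(1+\xi M_i)-1\le(1+e^3\xi)^{|V|}-1 . \tag{6}$$
The right side is negligible when $\xi$ is.

By Cauchy–Schwarz, $|F_i|\le\exp(\sqrt{KZ_i}+Kh/2)$. Call $i$ *bad* if $Z_i>1/(4K)$.

- If $i$ is not bad, then $|F_i|\le2$, so $\mathcal L_iF_i$ is a probability distribution.
- If $i$ is bad, then
$$1\le\|\mathcal L_iF_i\|\le e^{3KZ_i}\le e^{-K/8}M_i . \tag{7}$$

Take $k=K$. Terms with $j>K$ only affect monomials that $\mathcal L$ sends to zero, so (5) gives $\mathcal LG=\mathbb E\prod_i\mathcal L_iF_i$.

The sampler draws the Gaussians. If some index is bad, it returns zero. Otherwise it draws the coordinates independently from the laws $\mathcal L_iF_i$. By (7), its norm distance from $\mathcal LG$ is at most
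$$2\,\mathbb E\Big[\mathbf 1\{\text{some index is bad}\}\prod_{i\text{ bad}}e^{-K/8}M_i\Big]\le2\Big(\mathbb E\prod_i(1+e^{-K/8}M_i)-1\Big).$$
This is negligible by (6). ∎

## C Proof of Theorem 3.3

The assumptions imply $|V|\le m$ and $m\ge K^{14}$. By Chernoff bounds, the sample budget is exceeded with negligible probability, so we analyze the algorithm without it. Also, $\pi_i/2\le\hat\pi_i\le2\pi_i$ for all $i$, except with negligible probability. We condition on such estimates. Then
$$K\le\ell_i\le R\pi_i/K,\qquad\theta_i^2\le\frac{8K^3}{m\pi_i}\le8K^{-11},\qquad|w_e|\le8K^{-10}. \tag{8}$$

In the variables $t_i$, we have $\mathcal E=\exp(\frac12\langle t,Ht\rangle)$, where
$$H_{xy}=H_{yx}=m\theta_x\theta_y(P^\times-P)(x,y)$$
and all other entries vanish. By (8),
$$\|H\|\le8K^3\rho(P)\le8K^{-4}. \tag{9}$$

### C.I Admissibility

Consider the first $l\le4R$ terms of an infinite i.i.d. list of edges. Since $\mathbb E[w_eJ_e]=H/(2R)$, the mean of their sum has norm at most $2\|H\|\le h/6$.

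Real and spliced edges both contain $i$ with probability $\pi_i$. The matrix $\mathbb E[(w_eJ_e)^2]$ is diagonal, and $l$ times its $i$th entry is at most
$$4R\pi_i\cdot K^2\theta_i^2\max_j\theta_j^2=O(K^{-7}).$$
Applying (4) with $v=O(K^{-7})$, $L=O(K^{-10})$ and $s=h/6$ gives a negligible failure probability. We take a union bound over $l$.

Except with negligible probability, at most $4R$ edges are drawn and each $i$ lies in at most $8R\pi_i$ of them. In that case $\sum_{e\ni i}w_e^2=O(K^{-7})\le h/3$. Thus all prefixes are admissible, except with negligible probability.

### C.II The Law of the Tilted Noise

We show that the law $\omega$ of the vector in Step 5 is at negligible distance from $\mathcal L\mathcal E$. (On an abort, take this vector to be zero.) An inadmissible list could give a signed measure of very large norm, so its small probability is not enough. We stop before this can happen.

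Let the edges arrive as a Poisson process of rate $2R$ on $[0,1]$. Let $G_s$ be the product of the factors that have arrived by time $s$. The Poisson product formula gives
$$\mathbb EG_s=\exp\big(2Rs\,\mathbb E[w_et_xt_y]\big)=\mathcal E^s .$$
By independence of increments, each coefficient of $G_s\mathcal E^{1-s}$ is a martingale. It is integrable because Poisson variables have all moments.

Let $\tau$ be the first time the list becomes inadmissible, or $1$ if it never does. Optional stopping yields
$$\mathcal L\mathcal E=\mathbb E\,\mathcal L(G_\tau\mathcal E^{1-\tau}). \tag{10}$$
Expanding the logarithm, $G_\tau\mathcal E^{1-\tau}$ has the form in Lemma 3.2, with
$$H_1=\sum_ew_eJ_e+(1-\tau)H,\qquad H_j=\frac{(-1)^{j-1}}j\sum_ew_e^jJ_e\quad(j\ge2).$$
The sums run over an admissible list and at most one more edge. By (8) and (9), $\|H_1\|\le h$. For $j\ge2$, bounding the norm by the largest absolute row sum gives $\|H_j\|\le\max_i\sum_{e\ni i}w_e^2\le h$.

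Lemma 3.2 therefore shows that the integrand in (10) always has norm at most $2$. When all prefixes are admissible, the integrand equals $\mathcal LG$, and Step 5 samples it up to negligible error. Together with Section C.I, this proves that $\|\omega-\mathcal L\mathcal E\|$ is negligible.

### C.III Removing the Truncation

The counts $c_i\sim\mathrm{Poi}(2R\pi_i)$ are independent. Let $\chi_i$ be the law of the amount added to $a_i$ in Step 3, and let $\psi_i=e^{R\pi_iu_i}$.

**Lemma C.1.** *The norm of $(\prod_i\chi_i)\,\mathcal L\mathcal E-(\prod_i\psi_i)\,\mathcal E$ is negligible.*

*Proof.* Use the construction of Appendix B with $k=1$ and $H_1=H$. Write $\hat t_i=u_i/\theta_i$ for the actual element of the algebra, and set
$$\alpha_i=\chi_i\,\mathcal L_iF_i,\qquad\beta_i=\psi_i\,F_i(\hat t_i).$$
Gaussian variables have all exponential moments, so (5) also holds in the algebra. We must therefore bound $\|\mathbb E\prod_i\alpha_i-\mathbb E\prod_i\beta_i\|$.

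Fix $i$, drop the index, and write $F=e^{gt-ht^2/2}=\sum_jf_jt^j$. Note that $|F|\le e^{|g|+h/2}\le2M$.

*Degrees $j\le K$.* The measures $\chi b^K$ and $\psi$ are the laws of $\mathrm{Bin}(\max(c,K\ell),1/2)$ and $\mathrm{Bin}(c,1/2)$. Hence
$$\|\chi b^K-\psi\|\le2\Pr[c<R\pi]\le2e^{-K^{13}/4}.$$
Also $\|\hat t\|^j\le m^K\le e^{K^2}$. It follows that
$$\|\chi\sigma^jb^{K-j}-\psi\hat t^{\,j}\|\le\|\sigma^j-(\hat tb)^j\|+\|\hat t\|^j\,\|\chi b^K-\psi\|$$
is negligible, by Lemma 3.1 and telescoping.

*Degrees $j>K$.* For $A\sim\mathrm{Poi}(\lambda)$, we have $\|ue^{\lambda u}\|=\mathbb E|A-\lambda|/\lambda\le\lambda^{-1/2}$. Splitting $\psi$ into $j$ equal factors and using $R\pi\theta^2\ge K^2$ gives
$$\|\psi\hat t^{\,j}\|\le(\sqrt j/K)^j .$$
Cauchy's estimate at radius $r=2\sqrt j/K$ gives $|f_j|\le r^{-j}e^{|g|r+hr^2/2}$. Since $|g|r\le g^2+r^2/4$,
$$\sum_{j>K}|f_j|\,\|\psi\hat t^{\,j}\|\le e^{g^2}\sum_{j>K}2^{-j}e^{3j/K^2}\le e^{-\Omega(K)}M .$$

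Combining the two ranges, $\|\alpha_i-\beta_i\|\le\xi M_i$ for a negligible $\xi$. By Lemma 3.1 and (7), we also have $1\le\|\alpha_i\|\le1+e^{-K/8}M_i$. Expanding the product,
$$\Big\|\prod_i\alpha_i-\prod_i\beta_i\Big\|\le\prod_i\big(\|\alpha_i\|+\xi M_i\big)-\prod_i\|\alpha_i\|\le\prod_i\big(1+(\xi+e^{-K/8})M_i\big)-1 .$$
The expectation is negligible by (6). ∎

### C.IV The Output

The final vector $a$ has law $\mathrm{Hist}(P)(\prod_i\chi_i)\,\omega$. Convolution with a probability measure does not increase norms. By Section C.II, Lemma C.1 and (2), this law is at negligible distance from
$$\mathrm{Hist}(P^\times)\prod_i\psi_i .$$
The latter is the law of the histograms of two independent i.i.d. sequences from $P_X$ and $P_Y$, cut at lengths $N_0+N_1$ and $N_0+N_2$. Here $N_0\sim\mathrm{Poi}(m)$ and $N_1,N_2\sim\mathrm{Poi}(R)$ are independent of the sequences.

Both lengths are at least $m$, except with probability $2e^{-\Omega(m/K^2)}$. Given such lengths, Step 6 has law exactly $(P^\times)^{\otimes m}$. ∎

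## D Proof of Lemma 3.4

In this section $\pi_i$ denotes a marginal probability of $D$, and $\Delta=D-D^\times$. By (1), $\sum_{x,y}|\Delta(x,y)|\le6\varepsilon$. Each step uses fresh samples, and each estimate holds except with negligible probability.

### D.I Choosing the Sets

Compute empirical marginals from $R$ samples. Call an unflagged symbol *heavy* if $\hat\pi_i\ge1/(Kn)$. By Chernoff bounds, heavy symbols satisfy $\hat\pi_i/2\le\pi_i\le2\hat\pi_i$, and the other unflagged symbols satisfy $\pi_i\le2/(Kn)$. Thus the non-heavy symbols have total mass $O(1/K)$.

For a matrix $B$ restricted to heavy symbols, let $\bar B=\left(\begin{smallmatrix}0&B\\B^\top&0\end{smallmatrix}\right)$. Let $\Pi=\mathrm{diag}(\pi_i)$ on these symbols. Let $\hat\Delta$ be the empirical law of $R$ samples minus that of $R$ spliced samples. After normalizing by $\Pi^{-1/2}$ on both sides, (4) applies with $L,v=O(Kn/R)=O(K^{-20})$. It gives
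$$-K^{-9}\Pi\preceq\bar{\hat\Delta}-\bar\Delta\preceq K^{-9}\Pi. \tag{11}$$

The matrix $\bar\Delta$ is dominated by the diagonal matrix of its absolute row sums, whose trace is at most $12\varepsilon$. So some $z$ satisfies $\mathrm{diag}(z)\succeq\bar{\hat\Delta}$ and $\sum_iz_i\le14K^{-9}$. By semidefinite programming, find a feasible $z$ with $\sum_iz_i\le15K^{-9}$. Necessarily $z\ge0$.

Keep the heavy symbols with $z_i\le K^{-8}\hat\pi_i$. The heavy symbols that are discarded have mass at most $30/K$. Call the kept sets $S$ and $T_0$. On them, (11) gives $\bar\Delta\preceq3K^{-8}\Pi$, that is,
$$\Big\|\big(\Delta(x,y)/\sqrt{\pi_x\pi_y}\big)_{x\in S,\,y\in T_0}\Big\|\le3K^{-8}. \tag{12}$$

Finally, read $R$ more samples. Let $T$ consist of those $y\in T_0$ for which at least half of the occurrences have $x\in S$. By Chernoff bounds, kept symbols have $D(S,y)\ge\pi_y/4$, and discarded ones have $D(S^c,y)\ge\pi_y/4$. The latter have total mass at most $4D_X(S^c)=O(1/K)$. This proves item 1.

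### D.II Marginals and Correlation

Summing (3) gives $D^\circ_Y=D_{Y|S}$, and $D^\circ_X=D_X$ on $S^c$. For $x\in S$,
$$D^\circ_X(x)=D(x,T)+\pi_xD_{Y|S}(T^c). \tag{13}$$
The flags ensure that $D_X(S^c)$ and $D_{Y|S}(T^c)$ are at least $1/K$. Hence $D^\circ_X(x)\ge\pi_x/K$ on $S$. Also $D^\circ_Y(y)\ge\pi_y/4$ on $T$. All marginals of $P$ are thus at least $1/(2K^2n)\ge K^{14}/m$.

The matrix $D^\circ-D_X\otimes D_{Y|S}$ vanishes off $S\times T$. On $S\times T$ it equals
$$\Delta(x,y)-\frac{\pi_x}{D_X(S)}\,\Delta(S,y).$$
After division by $\sqrt{\pi_x\pi_y}$, this is a submatrix of the matrix in (12), multiplied on the left by the orthogonal projection away from $(\sqrt{\pi_x})_{x\in S}$. Its norm is at most $3K^{-8}$.

Normalizing by the marginals of $D^\circ$ instead costs a factor of at most $2\sqrt K$. The second singular value of a matrix is at most its distance from any rank-one matrix. Therefore
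$$\rho(P)\le\rho(D^\circ)\le6K^{-15/2}\le K^{-7},$$
which proves item 2.

### D.III Accuracy

The rows and columns of $\Delta$ sum to zero. Hence $\sum_y|\Delta(S,y)|\le3\varepsilon$ and $\sum_x|\Delta(x,T)|\le3\varepsilon$.

Since $D_{Y|S}-D_Y=\Delta(S,\cdot)/D_X(S)$, we get $d(D^\circ_Y,D_Y)\le2\varepsilon$. By (13), for $x\in S$,
$$D^\circ_X(x)-\pi_x=\Delta(x,T)-\frac{\pi_x}{D_X(S)}\Delta(S,T),$$
so $d(D^\circ_X,D_X)\le3\varepsilon$. Adding (1) proves item 3. ∎

## E Proof of Theorem 3.5

Take $K=\lfloor(m/n)^{1/22}\rfloor$. For large enough $C'$, we have $K\ge C\log(m/\delta)$, and the total negligible error below is at most $\delta$.

If $\varepsilon>K^{-9}$, learn each marginal to distance $\varepsilon$ from $O((n+\log(1/\delta))/\varepsilon^2)\le m$ samples. The product of the estimates is within $5\varepsilon$ of $D$, and we sample from it.

Otherwise, apply Lemma 3.4. We sample from $D^\circ$ as follows. Read $(x,y)\sim D$ and return it if it lies in $S\times T$. If not, read samples until some $(x',y')$ has $x'\in S$. Return $(x,y')$ if $x\notin S$, and return $(x',y)$ if $x\in S$. The resulting law is (3).

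Generate $m'=m+9R$ samples of $D^\circ$ in this way. By item 1 of Lemma 3.4 and Chernoff bounds, this takes $m+O(R)$ samples of $D$, except with negligible probability. We abort if it takes more.

Give the merged samples to Algorithm 1, and store the symbols hidden by the stars. By (3), conditionally on all merged samples, the stored symbols are independent, with laws $D^\circ_X(\cdot\mid S^c)$ and $D^\circ_Y(\cdot\mid T^c)$. This remains true after conditioning on the output of Algorithm 1.

Replace the stars of that output by stored symbols, in order. If a star has mass $q\ge1/K$, then $\mathrm{Bin}(m',q)$ symbols are stored for it, and an ideal output needs $\mathrm{Bin}(m,q)$. By Chernoff bounds for each count, a shortage has negligible probability.

Theorem 3.3 now shows that, given $S$ and $T$, the result is at negligible distance from $((D^\circ)^\times)^{\otimes m}$. Erasing the flags preserves the product form and does not increase distances. The rate is $1+O(1/K)$. ∎

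## F Proof of Theorem 4.1

We write $o_{\mathsf P}$ for little-o in probability, and set $\varepsilon_1=A\varepsilon$. It suffices to prove the bound for a random input and then average.

### F.I The Hard Input

Let $r=\lceil\sqrt{mn}\rceil$ and $b=\lceil\varepsilon r\rceil$, so that $m\ll r\ll n$ and $b\sim\varepsilon r$. Choose independent, uniformly random sequences of distinct symbols $\xi_1,\dots,\xi_{r+b}$ and $\zeta_1,\dots,\zeta_{r+b}$. A sample of $D$ has one of two types:

- with probability $1-\varepsilon$, it is $(\xi_i,\zeta_j)$ for independent uniform $i,j\in[r]$;
- with probability $\varepsilon$, it is a *planted* pair $(\xi_{r+k},\zeta_{r+k})$ for uniform $k\in[b]$.

Then $d(D,\mathrm{Prod})\le\varepsilon$, and every symbol has mass at most $1/r$.

The *profile* of a planted pair records how often its first and second symbols occur, on their respective sides, in the output. Define
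$$W=\#\{\text{profile }(1,1)\}-\#\{\text{profile }(2,0)\}-\#\{\text{profile }(0,2)\}.$$

### F.II Ideal Outputs

Let the output be i.i.d. from a valid $Q$. For a planted pair $(\xi,\zeta)$, put
$$\alpha=Q(X=\xi,Y\ne\zeta),\qquad\beta=Q(X\ne\xi,Y=\zeta),\qquad\gamma=Q(\xi,\zeta).$$
The expected contribution of this pair to $W$ is at most
$$m\gamma+\binom m2(2\alpha\beta-\alpha^2-\beta^2)(1-\alpha-\beta-\gamma)^{m-2}\le m\gamma .$$
A product within $\varepsilon_2$ of $Q$ gives mass at most $\varepsilon+\varepsilon_1+\varepsilon_2$ to the planted symbols on each side. Hence the $\gamma$'s sum to at most $\varepsilon_2+(A+2)^2\varepsilon^2$.

Resampling one output changes $W$ by $O(1)$, and only if the old or new value contains a planted symbol. This has probability at most $2(\varepsilon+\varepsilon_1)$. By the Efron–Stein inequality, $\mathrm{Var}(W\mid D,Q)=O(\varepsilon m)$. Since $\varepsilon m\to\infty$,
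$$W\le m\big(\varepsilon_2+(A+2)^2\varepsilon^2\big)+o_{\mathsf P}(\varepsilon m). \tag{14}$$

Next, couple the ideal output with $m$ draws from $D$ so that at most $\varepsilon_1m+o_{\mathsf P}(m)$ positions differ. Among the draws from $D$, each side has $m-o_{\mathsf P}(m)$ symbols that occur exactly once. Each changed position destroys at most two of them. Thus, on each side of an ideal output,
$$\begin{aligned}\#\{\text{symbols in the support occurring once}\}&\ge(1-2\varepsilon_1)m-o_{\mathsf P}(m),\\ \#\{\text{symbols occurring twice}\}&\le\varepsilon_1m+o_{\mathsf P}(m).\end{aligned} \tag{15}$$

### F.III Outputs of the Algorithm

Draw $2m$ samples in advance. If the algorithm asks for more, the desired inequality holds. In that case we stop it and assign it an arbitrary output.

Call a sample *isolated* if it shares neither symbol with another of the $2m$ samples. The expected number of non-isolated samples is $O(m^2/r)=o(m)$. The expected number of non-isolated planted samples is $O(\varepsilon m^2/r)=o(\varepsilon m)$.

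Call an output coordinate a *guess* if its symbol did not occur on that side among the samples read. Given those samples, their types and the algorithm's coins, the unseen symbols are exchangeable. A guess therefore lies in the support with probability at most $(r+b)/(n-2m)$. It is a planted symbol with probability at most $b/(n-2m)$. The numbers of such guesses are $o_{\mathsf P}(m)$ and $o_{\mathsf P}(\varepsilon m)$, respectively.

Among the isolated samples that were read, define:

- $U_X$: those whose first symbol occurs exactly once in the output;
- $U_Y$: those whose second symbol occurs exactly once in the output;
- $U_2$: those with a symbol that occurs exactly twice in the output.

Condition on the $2m$ pairs, the coins, the types of the non-isolated samples, and the number $k$ of isolated planted samples. This fixes $U_X$, $U_Y$ and $U_2$.

The joint law of pairs and types is invariant under permuting samples and relabeling symbols on each side. Swapping two isolated samples, and then swapping the names of their symbols, exchanges their types while fixing the observed pairs. Hence the planted samples form a uniformly random $k$-subset of the isolated ones.

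We have $k=2\varepsilon m+o_{\mathsf P}(\varepsilon m)$, out of $2m-o_{\mathsf P}(m)$ isolated samples. The hypergeometric variance is at most $k$. So any set $U$ of isolated samples that is fixed by the conditioning contains $\varepsilon|U|+o_{\mathsf P}(\varepsilon m)$ planted samples.

Each planted sample in $U_X\cap U_Y$ gives a distinct pair of profile $(1,1)$. Each pair of profile $(2,0)$ or $(0,2)$ comes from $U_2$, from a non-isolated planted sample, or from a guess. Therefore
$$W\ge\varepsilon\big(|U_X\cap U_Y|-|U_2|\big)-o_{\mathsf P}(\varepsilon m). \tag{16}$$

### F.IV Combining the Bounds

Couple the actual output with an ideal one so that they agree with probability at least $1-\delta$. When they agree and $N\le2m$, (15) gives
$$|U_X|,\,|U_Y|\ge(1-2\varepsilon_1)m-o_{\mathsf P}(m),\qquad|U_2|\le2\varepsilon_1m+o_{\mathsf P}(m).$$
Also $|U_X\cap U_Y|\ge|U_X|+|U_Y|-N$. Comparing (14) with (16) yields
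$$2-\frac Nm-6A\varepsilon\le\frac{\varepsilon_2}{\varepsilon}+(A+2)^2\varepsilon+o_{\mathsf P}(1).$$
Finally, $6A+(A+2)^2\le15A^2$ for $A\ge1$. ∎

## G Proof of Proposition 4.2

Let $p=\varepsilon_2/(\varepsilon(1+2\varepsilon))$. For each output, pass one sample through with probability $p$, and splice two samples otherwise. The expected cost per output is $2-p\le2-\varepsilon_2/\varepsilon+2\varepsilon$. The outputs are i.i.d. from $Q=pD+(1-p)D^\times$, which is within $3\varepsilon$ of $D$.

Write $D=\mu\otimes\nu+\Gamma$ with $\|\Gamma\|\le2\varepsilon$, and let $\Gamma_X,\Gamma_Y$ be the marginals of the signed measure $\Gamma$. Then
$$Q'=\big(\mu+(1-p)\Gamma_X\big)\otimes\big(\nu+(1-p)\Gamma_Y\big)$$
is a product of probability distributions. Expanding gives
$$Q-Q'=p\,\Gamma+p(1-p)\,\Gamma_X\otimes\Gamma_Y .$$
Hence $d(Q,Q')\le p\varepsilon(1+2\varepsilon)=\varepsilon_2$. ∎

## H Proof of Theorem 4.3

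Let $k=\lfloor n/2\rfloor$ and $\tau=\sqrt{k/m}$. Then $\tau\to0$ and $\varepsilon_1=o(\tau)$. Draw independent uniform signs $s_1,\dots,s_k$. Let $Y$ be constant, and let
$$D_X(2i-1)=\frac{1+s_i\tau}{2k},\qquad D_X(2i)=\frac{1-s_i\tau}{2k}.$$
This $D$ is a product. Let $B_i$ be the output count of $2i-1$ minus that of $2i$, and estimate $s_i$ by the sign of $B_i$. Write $\Phi$ for the standard normal distribution function.

*Ideal outputs.* Since $d(Q,D)=o(\tau)$, Markov's inequality shows that $Q_X$ and $D_X$ differ by $o(\tau/k)$, uniformly, on all but $o(k)$ of the pairs $\{2i-1,2i\}$. For these pairs, $s_iB_i$ has mean $(1+o(1))\sqrt{m/k}$ and variance $(1+o(1))m/k$. Any two of these variables have covariance $o(m/k)$.

The summands are bounded and $m/k\to\infty$. By the Lindeberg central limit theorem, $(s_iB_i,s_jB_j)/\sqrt{m/k}$ converges to $\mathcal N((1,1),I)$, uniformly over such $i\ne j$. By Chebyshev's inequality, the fraction of correct estimates tends to $\Phi(1)$ in probability.

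*Outputs of the algorithm.* Draw $\mathrm{Poi}((1-c)m)$ samples, and run the algorithm on them with a cutoff at $(1-2c)m$ samples. With probability $1-o(1)$, there are enough samples for this.

Given the sample, the signs $s_i$ are independent. Let $p_i$ be the larger of the two posterior probabilities of $s_i$. The $p_i$ are i.i.d., and the more probable sign is that of the corresponding count difference in the sample. By the central limit theorem, $\mathbb Ep_i\to\Phi(\sqrt{1-c})$. Any estimates computed from the sample and independent coins therefore have a correct fraction of at most
$$\frac1k\sum_ip_i+o_{\mathsf P}(1)=\Phi(\sqrt{1-c})+o_{\mathsf P}(1).$$

Since $\Phi(\sqrt{1-c})<\Phi(1)$, the probability that $N\le(1-2c)m$ and the output equals its coupled ideal output tends to zero. Hence $\Pr[N\le(1-2c)m]\le\delta+o(1)$. Averaging over the signs gives a fixed input with the same bound. ∎
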